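# Single-Tiered Relay Node Placement: An 11/6-Approximation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless sensor network whose sensors are too far apart can be connected by adding relay nodes. We consider $n$ sensors in the Euclidean plane with communication range $r$, and relays with range $R\ge r$ that may be placed anywhere. The single-tiered problem asks for the fewest relays such that every two sensors are joined by a path of sensors and relays. Lloyd and Xue gave a 7-approximation algorithm with near-linear running time. Efrat et al. obtained ratio 6.73 in $O(n\log n)$ time and ratio 3.11 in polynomial time. We give a deterministic $11/6$-approximation algorithm that runs in $O(n\log^3 n)$ time on a real RAM, for all $R\ge r$, when evenly spaced chains of relays are reported as segments. If $R/r$ is bounded by a constant, we obtain ratio 1.22 within the same time bound.

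## 1. Introduction

Battery-powered sensors can transmit only over short distances, so a deployed network often falls into several components. Relay nodes have a longer range and can join these components, but they are expensive. We therefore want to use few of them. Since networks can be large, we also want the running time to be almost linear in the number of sensors.

### A. Earlier work on single-tiered placement

For $R=r$, the problem is to find a Steiner tree with bounded edge length and the fewest Steiner points. Lin and Xue [12] proved this NP-hard and obtained ratio 5. Chen et al. [4] obtained ratio 3, Cheng et al. [5] a randomized ratio of 2.5, and Cohen and Nutov [8] ratio $1+\ln 4+\epsilon$, which is about 2.39. Shin and Choi [18] achieved ratio 3 in $O(n\log n)$ time.

Lloyd and Xue [14] introduced the problem with $R\ge r$ and proved that steinerizing a minimum spanning tree gives ratio 7. The closest work to ours is that of Efrat, Fekete, Mitchell, Polishchuk and Suomela [9]. They obtained ratio 6.73 in $O(n\log n)$ time and ratio 3.11 in polynomial time. To our knowledge, these are the best published bounds. They also showed that ratio $1+1/687$ is NP-hard when $R/r$ is part of the input, and gave an approximation scheme for the two-tiered problem of [14].

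### B. The results we obtain

- For arbitrary $R\ge r$, we obtain ratio $11/6$ in $O(n\log^3 n)$ time. The time bound does not depend on $R/r$.
- For $R/r$ bounded by a constant, and in particular for $R=r$, we obtain ratio 1.22 in $O(n\log^3 n)$ time.

Both algorithms are deterministic and use the real RAM and the output convention of Section 2. Their hidden constants are very large, and we do not claim that they are practical.

The algorithm divides the sensor components into clusters of constant size and solves each cluster separately. It then improves this solution greedily by adding small trees of relays. Several ingredients have earlier sources. Blobs and their basic properties come from [9]. Delaunay graphs were combined with planar separators by Mustafa and Ray [15]. The greedy phase builds on the relative greedy method of Zelikovsky [19] and on time-varying objectives as in Harshaw et al. [10]. Small trees are found by color coding [1] and by adapting the feasible regions of Bae et al. [2] and Bandyapadhyay et al. [3].

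Section 2 gives definitions and subroutines. Section 3 treats arbitrary ranges, Section 4 treats bounded $R/r$, and Section 5 concludes.

## 2. Problem Formulation and Background

### A. Terminology and model of computation

*Definition 2.1 (**Single-Tiered Relay Node Placement**):* We are given $n$ sensors in the plane and numbers $R\ge r>0$. Two relays are adjacent if their distance is at most $R$. Any other two nodes are adjacent if their distance is at most $r$. A set of relays is *feasible* if all sensors lie in one component of this graph. The minimum size of a feasible set is denoted by $\mathrm{OPT}$. □

We scale so that $r=1$. Disks and squares are closed.

*Definition 2.2 (**Blobs**):* A *blob* is a component of the graph on the sensors alone. A point *sees* a blob if it is within distance 1 of one of its sensors. A set of points sees a blob if one of its points does. □

Let $N$ be the number of blobs, and assume $N\ge2$. Among six sensors in a unit disk, two are within distance 1. Hence a point sees at most five blobs, and $N\le5\,\mathrm{OPT}$.

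We use the real RAM with square roots and the floor function. Since $\mathrm{OPT}$ is not bounded in terms of $n$, we follow [9] and output points together with segments that carry evenly spaced relays. Listing every relay takes $O(\mathrm{OPT})$ additional time.

### B. Known results that we use

- **F1** [14]. Take a minimum spanning tree (MST) of the sensors. Count 1 for each edge of length $\ell\in(1,2]$ and $\lceil(\ell-2)/R\rceil+1$ for each edge of length $\ell>2$. The total is at most $7\,\mathrm{OPT}$.
- **F2** [6]. An MST of a finite planar set is at most 1.214 times as long as any connected network containing the set.
- **F3** [13]. For fixed $\delta>0$, in a planar graph with $m$ vertices one can find, in $O(m\log m)$ time, at most $\delta m$ vertices whose removal leaves components of size $O(1/\delta^2)$.
- **F4.** A Delaunay triangulation of $m$ sites can be built in $O(m\log m)$ time and contains an MST. The sites in any disk induce a connected subgraph. (After lifting to the paraboloid, they are the vertices of a convex polyhedron that lie on or below a plane.)
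- **F5** [11], [17]. The boundary of a union of $m$ disks has $O(m)$ arcs and vertices and can be built in $O(m\log^2m)$ time. The upper envelope of $m$ partial functions, any two of which cross $O(1)$ times, has $O(m\log^*m)$ pieces and can be built in $O(m\log^*m\log m)$ time.
- **F6** [16]. For fixed $h$, one can construct in $O(m\log m)$ time $O(\log m)$ colorings of an $m$-set with $h$ colors, such that every subset of size at most $h$ gets distinct colors in one of them.

### C. Two geometric subroutines

*Lemma 2.1:* Suppose we are given $m$ sensors, grouped by blob, and a subset $S$ of them. In $O(m\log^2m)$ time we can list $O(m)$ points, with the blobs they see, so that the following holds. For every point $y$ that sees a blob, some listed point sees all the blobs that $y$ sees, and is within $R+1$ of $S$ if $y$ is. Here seeing refers to the given sensors. □

PROOF. For each blob $B$, let $U(B)$ be the union of the unit disks about its sensors. Let $U'$ be the union of the disks of radius $R+1$ about $S$. By F5, these regions have total complexity $O(m)$.

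We count intersections of their boundaries by sampling, as in [7]. Consider a point on two boundaries that is a vertex of neither. It lies in at most five regions $U(B)$. Keep each $U(B)$ with probability $1/2$, and keep $U'$ only when counting intersections that involve it. With probability at least $2^{-5}$, the point is a vertex of the union of the kept regions. That union has $O(m)$ vertices, so there are $O(m)$ intersections.

Build the overlay by a plane sweep. List its vertices and one point of each edge. Every nonempty intersection of the regions contains a listed point. ■

*Lemma 2.2:* Consider a tree with $O(1)$ nodes, each confined to a square of side $O(R)$. Each node also has $O(1)$ conditions of the following forms:

1. It lies in a given square.
2. It is within distance 1 of some point of a given list.
3. It is at distance at least $R+1$ from every point of a given list.

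If the lists have total size $m$, then in $O(m\log^2m)$ time we can find a placement with all edges of length at most $R$, or report that none exists. □

PROOF. By trying $O(1)$ cases, confine each node to a square of diameter at most $R/10$.

A *blot* of radius $\rho$ is the set of points within distance $\rho$ of a compact set $S$ of diameter at most $\rho/10$. It is star-shaped about any $o\in S$, and its interior consists of the points at distance less than $\rho$ from $S$. If $S$ consists of points, segments and circular arcs, its blot is a radial upper envelope, to which F5 applies.

The boundary normals of a blot deviate from the rays out of $o$ by at most $\arcsin(1/10)<6^\circ$. The boundary therefore splits into eight chains, on each of which the tangent direction varies by less than $57^\circ$. Any two such chains are monotone in a common direction. So the number of intersecting pairs of their pieces is linear in their total size.

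Root the tree. Let $X_v$ be the set of positions of $v$ that extend to valid placements of its subtree. We compute, from the leaves up, a union of points, segments and arcs that lies in $X_v$ and contains its boundary. This union has the same blot of radius $R$ as $X_v$.

The set $X_v$ is determined by $O(1)$ squares and the following blots:

- one of radius $R$ for each child;
- $O(1)$ of radius $R+1$ for each condition of the third form, after distant points are discarded;
- for each condition of the second form, one of radius 1 for each occupied cell of a grid of side $1/20$.

Their boundaries have linearly many intersections in total. Indeed, there are $O(1)$ squares and large blots, and each unit blot meets $O(1)$ other unit blots. Moreover, the part of a large chain between its first and last points in a unit blot has diameter $O(1)$. Thus each vertex of that chain is counted for only $O(1)$ unit blots.

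We build the overlay by a sweep and retain the edges and vertices that lie in $X_v$. The size grows by a factor $O(\log^*m)$ at each of $O(1)$ levels, which gives the time bound. A placement is recovered from the root down, by choosing for each child the retained point nearest to its parent. ■

## 3. Single-Tiered Relay Node Placement with Arbitrary Ranges

Fix a small constant $\epsilon>0$ with $1/\epsilon$ an integer. The notation $O(\epsilon)$ hides only absolute constants. All other constants may depend on $\epsilon$, but not on $n$ or $R$. The method is summarized as Algorithm 1, whose terms are defined in the subsections below.

---

**Algorithm 1** Cluster-Greedy-1tRNP

INPUT: $n$ sensors in the plane and ranges $R\ge r=1$.

OUTPUT: A feasible set of relays.

**step_1** Compute an MST of the sensors and the blobs. Choose $L$ and $k$ (Section 3A).

**step_2** Compute $M=O(1)$ divisions of the blobs into roots and clusters (Section 3B). Perform steps 3–5 for each division.

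**step_3** Compute a plan of minimum value for each cluster (Section 3C).

**step_4** Perform the rounds of purchases and the cleanup (Section 3D).

**step_5** Scan the MST edges. Steinerize each edge whose ends are not yet joined by the connections recorded so far.

**step_6** Output the smallest of the $M$ solutions.

---

*Theorem 3.1:* For sufficiently small fixed $\epsilon$, Algorithm 1 computes a feasible set of at most $\frac{11}{6}\mathrm{OPT}$ relays for every planar instance with $R\ge r$. In the model of Section 2A it takes $O(n\log^3n)$ time. □

The theorem will follow from Lemmas 3.1–3.7.

### A. Separating the long edges

Give each MST edge of length $\ell>1$ the *weight* $\ell/R+2$. To *steinerize* the edge, we put relays at both ends and evenly between them, at spacing at most $R$. This needs no more relays than the weight. The weight exceeds the count in F1 by at most 3, so the total weight is at most $22\,\mathrm{OPT}$.

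Put $L_0=2$ and $L_{i+1}=5L_i/\epsilon^2$. Choose $i<1/\epsilon$ so that the edges with weights in $(L_i,L_{i+1}]$ carry at most an $\epsilon$ fraction of the total weight. Set $L=L_i$, $L'=L_{i+1}$ and $k=6L/\epsilon$. Let $\Lambda$ be the total weight of the edges heavier than $L$.

A *unit* is a tree of at most $k$ relays with edges of length at most $R$. We write $|K|$ for the number of relays of a unit $K$. A family of units divides the blobs into components, two blobs being joined when one unit sees both.

*Lemma 3.1:* There is a family $\mathcal K$ of units, with $\sigma\le\mathrm{OPT}$ relays in total, that sees every blob, has at most $1+2\epsilon\,\mathrm{OPT}/L$ components, and satisfies
$$\Lambda\le1.214(\mathrm{OPT}-\sigma)+O(\epsilon)\mathrm{OPT}.\qquad\square$$

PROOF. Take an optimal solution and a minimum spanning forest $F$ of its relay-to-relay edges. The maximum degree of $F$ is at most 6.

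For an integer $d\ge1$, call a relay *near* if it is within $dR$ of a sensor, and *far* otherwise. An edge of $F$ joins a near relay to a far one for at most one $d$. Choose $d\le L/\epsilon$ so that the number $q$ of such edges is at most $\epsilon\,\mathrm{OPT}/L$.

Root the trees induced by the near relays. While a tree has more than $k$ vertices, detach a lowest subtree with at least $k/6$ vertices. That subtree has at most $k$ vertices, and at most $6\,\mathrm{OPT}/k=\epsilon\,\mathrm{OPT}/L$ edges are cut. Let $\mathcal K$ consist of the resulting trees. Every relay that sees a blob is near, and each deleted edge creates at most one component. This proves the first two properties.

Now delete the $g\le22\,\mathrm{OPT}/L'$ MST edges heavier than $L'$. The sensors fall into $g+1$ groups, at mutual distances greater than $(L'-2)R\ge(2d+1)R$. Assign each near relay to the group of its nearest sensor. Adjacent near relays belong to the same group, and so do a near relay and an adjacent sensor.

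The groups are therefore connected by the trees of far relays, together with their edges to near relays. These have at most $\mathrm{OPT}-\sigma+q$ edges. Replace each such tree by an MST of its near relays. Keep $g$ of the new edges that connect the groups, and move their ends to the nearest sensors. The deleted MST edges form a shortest spanning tree of the groups, so by F2 their weight is at most
$$1.214(\mathrm{OPT}-\sigma+q)+(2d+2)g\le1.214(\mathrm{OPT}-\sigma)+O(\epsilon)\mathrm{OPT}.$$
The edges with weights in $(L,L']$ add at most $22\epsilon\,\mathrm{OPT}$. ■

We fix $\mathcal K$ for the analysis. The algorithm does not know it.

### B. Roots and clusters

If two sensors are within distance 1, the disk having them as a diameter contains only sensors of their blob. By F4, each blob is connected in the Delaunay triangulation of the sensors. Contract the blobs and apply F3 to obtain a set $Z_0$ of at most $\epsilon N/L$ blobs. By F4 again, there is a constant $k_1$ such that

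> (∗) every disk of radius at most $R+1$ that contains no sensor of $Z_0$ meets at most $k_1$ blobs.

A point is *dense* if it is within $R+1$ of a sensor of $Z_0$. A dense relay can be joined to $Z_0$ by one more relay, called its *link*. A point is *clear* if its distance from every sensor of $Z_0$ is at least $R+1$. Points that are not dense are clear.

Divide the plane into square *cells* of side $R/2$. A cell is *active* if it sees a blob, and *quiet* if it is active and sees at most $k_1$ blobs. By (∗), an active cell containing a clear point is quiet. The *window* $W(Q)$ of a cell $Q$ is the concentric square of side $(2k+1)R$. It contains every unit that has a relay in $Q$, and any link of such a unit.

**Witnesses.** Consider a quiet cell $Q'$, a blob $A$ seen from it, and a cell $Q$ meeting $W(Q')$. Using Lemma 2.2, compute one path of at most $k$ points, if there is one, such that

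- its edges have length at most $R$, and each has a clear endpoint;
- its first point is clear, lies in $Q'$ and sees $A$;
- its last point is clear and lies in $Q$.

This is a *witness path* of $A$. The disks of radius $R+3/4$ about its clear points are *witness disks*. Each meets at most $k_1$ blobs. Only $O(1)$ witness paths come within distance $O(R)$ of any point.

**Stages.** We perform stages $i=1,\dots,M$, with $M$ chosen below. In stage $i$, the blobs outside $Z_0\cup\dots\cup Z_{i-1}$ are *current*. The *sites* are the current sensors and certain *auxiliary* sites. The auxiliary sites are those vertices of witness paths of current blobs that are farther than $3/4$ from every current sensor. Thus every vertex of these paths has a *representative* site within distance $3/4$.

Build the Delaunay triangulation of the sites. Current blobs are still connected in it, since the diametral disks used above contain no auxiliary site. Call an edge *local* if both its ends lie in one witness disk. Run a breadth-first search along local edges, starting from all current sensors at once. The *owner* of a site is the blob from which it is reached.

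Every auxiliary site is reached in $O(1)$ steps. To see this, follow its witness path back to the start. The representatives of consecutive vertices share a witness disk, and the first representative shares one with a sensor. By F4, local edges inside these disks join the site to a sensor, and these disks contain $O(1)$ auxiliary sites. In particular, the owner meets a witness disk within distance $O(R)$ of the site.

Contract each current blob with the sites it owns. The result is a planar graph on the current blobs. Apply F3 with $\delta=\epsilon/(LM)$ to obtain $Z_i$. The remaining components are the *clusters* of stage $i$, and each has $O(1)$ blobs. The *roots* of the stage are the blobs of $Z=Z_0\cup\dots\cup Z_i$, so
$$|Z|\le2\epsilon N/L.\tag{3.1}$$

If a unit of $\mathcal K$ has $j\ge1$ dense relays, cut $j-1$ of its edges so that each resulting subtree has exactly one. These subtrees are its *fragments*. A unit with no dense relay is a single fragment. A unit is *good* in a stage if each of its fragments sees blobs of at most one cluster, and *bad* otherwise.

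*Lemma 3.2:* For a suitable constant $M$, some stage has at most $\epsilon\,\mathrm{OPT}/(kL)$ bad units. □

PROOF. Let $J$ be a fragment. Its *own disks* are the unit disk about its dense relay, if any, and the disks $D_v$ of radius $R+1$ about its other relays $v$. Call a disk *relevant* if it is an own disk, or a witness disk of a path that starts in a cell containing a relay of $J$.

Let $\mathcal S(J)$ consist of the blobs that meet an own disk, or meet a witness disk within distance $\beta R$ of $J$. For a large enough constant $\beta$, this set contains the owner of every site in a relevant disk, in every stage. Neither $\beta$ nor the resulting constant bound on $|\mathcal S(J)|$ depends on $M$.

Suppose that $Z_i\cap\mathcal S(J)=\emptyset$. By F4, the owners of the sites in any one relevant disk lie in one cluster. If no non-dense relay of $J$ sees a current blob, we apply this to the unit disk about the dense relay, and $J$ sees at most one cluster.

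Otherwise, let a non-dense relay $a\in Q'$ see a current blob $A$. Let $v\in Q$ be any non-dense relay of $J$. The path from $a$ to $v$ in $J$ shows that a witness path for $(Q',A,Q)$ exists. Following its disks, we find that its last representative is owned by a blob of the cluster of $A$. That representative lies in $D_v$. So every site of every $D_v$ is owned within this cluster. The disks $D_v$ contain all sensors within distance 1 of a relay of $J$, because the dense relay, if any, has a non-dense neighbor. Again $J$ sees only one cluster.

The sets $Z_i$ are disjoint. Hence each unit is bad in at most $\gamma$ stages, for a constant $\gamma$ independent of $M$. Take $M=\lceil\gamma kL/\epsilon\rceil$ and average over the stages. ■

From now on we analyze the stage given by Lemma 3.2.

### C. Plans

For $0\le x\le13/40$, define
$$c(x)=\frac{x^3}{3}+\frac{x^4}{3}+\frac{2x^5}{15}.$$
Direct calculation gives
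$$(1-x)c'(x)+2c(x)=x^2+x^3-\tfrac25x^5\le x^2+x^3.\tag{3.2}$$
Put $u_0=27/40$ and $c_0=c(13/40)=0.015645\ldots$. Then $u_0^2=0.455625$.

An *entry* for a cluster $C$ consists of a unit, a nonempty set of blobs of $C$ that it sees, and a label. We say that it *serves* these blobs. The label may be *rooted* if the unit sees a root, *linkable* if it has a dense relay, and *plain* in any case.

For each served set and label, the *catalog* of $C$ contains a smallest entry among the following, if there is one:

1. single relays;
2. a dense relay that sees the served blobs, together with its link;
3. units having a relay that lies in a quiet cell and sees a blob of $C$.

Lemma 2.1 finds the first two kinds for all clusters at once. The third kind needs $O(1)$ calls to Lemma 2.2 per quiet cell, since such a cell sees at most $k_1$ clusters. To require a dense relay in such a call, we add its link as an extra node.

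A *plan* for $C$ selects catalog entries and may *declare* some blobs of $C$. Join two blobs when a selected entry serves both. The resulting components, with their entries, are *pieces*. A piece is *closed* if it contains a declared blob or a rooted entry. Otherwise it is *open*, and it must contain a linkable entry. An open piece with exactly one relay is a *single*. A single has at most five blobs. The *value* of the plan is
$$\#\text{relays}+L\cdot\#\text{declared blobs}+u_0^2\cdot\#\text{open pieces}-c_0\cdot\#\text{singles}.$$
Each catalog has constant size, so step 3 can use exhaustive search.

For $K\in\mathcal K$, put
$$a(K)=\begin{cases}(1+c_0)|K|+(u_0^2-2c_0)(|K|-1)&\text{if }K\text{ has a dense relay},\\(1+c_0)|K|&\text{otherwise.}\end{cases}$$

*Lemma 3.3:* The plans of step 3 have the following properties.

1) Their total value is at most $\sum_{K\in\mathcal K}a(K)+L+O(\epsilon)\mathrm{OPT}$.
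2) No point sees all blobs of one open piece and also a blob of another open piece in the same cluster. □

PROOF. We construct plans from $\mathcal K$. Declare the blobs seen by bad units and one blob from each component of $\mathcal K$, omitting roots. By Lemmas 3.1 and 3.2, this costs at most $L+7\epsilon\,\mathrm{OPT}$. Select each fragment of a good unit that sees a non-root blob, and let it serve all such blobs that it sees. Label it rooted if possible, and otherwise linkable if possible.

Identify all roots and declared blobs into one vertex. Before the good units are cut into fragments, they join every blob to this vertex. If $e$ edges are cut, at most $e$ components become separated from it, and each contains a fragment with a dense relay. So there are $o\le e$ open pieces, and each has a linkable entry.

Open pieces other than singles have at least two relays, so there are at least $2o-\sigma$ singles. Apart from the declared blobs, the value is thus at most
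$$\sigma+u_0^2o-c_0(2o-\sigma)\le(1+c_0)\sigma+(u_0^2-2c_0)e\le\sum_Ka(K).$$

It remains to use catalog entries only. If a non-dense relay of a fragment sees a non-root blob, the fragment is of the third kind. Otherwise its dense relay sees all the served blobs. The fragment is then a single relay, or it can be replaced by a rooted entry of the second kind that is no larger. Passing to smallest entries and removing duplicates does not increase the value. This proves 1).

For 2), suppose a point sees all blobs of an open piece $p$ and a blob of another open piece $p'$. Replace the entries of $p$ by one relay serving these blobs. The merged piece retains the linkable entry of $p'$. The value changes by at most $1+c_0-(1+u_0^2-c_0)<0$, a contradiction. ■

### D. Purchases

We could connect each open piece by a link. Step 4 looks for cheaper connections. It *marks* blobs that have been connected by other means, and it *freezes* pieces whose relays must be kept. An open piece is *live* if it is not frozen and has an unmarked blob. A live piece is *fresh* if it has no marked blob.

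A *backbone* of a cell $Q$ is a connected grid of $O(k^2)$ relays such that every point within distance 2 of $W(Q)$ is within $R$ of one of them.

A *purchase* adds a set $K$ of relays and marks some unmarked blobs of live pieces seen by $K$. There are three kinds.

- **P1.** $K$ is a unit with a dense relay. We also add its link.
- **P2.** $K$ is a unit that sees a blob of a live piece $p$. We freeze $p$ and mark none of its blobs. If $p$ was fresh, we also add a link for it.
- **P3.** $K$ consists of at most $k$ relays, each adjacent to an existing backbone.

For $u\in[u_0,1]$ and $x=1-u$, the *potential* of an open piece is
$$\varphi_u(p)=\begin{cases}
u^2-c(x)&\text{if }p\text{ is a fresh single},\\
u^2&\text{if }p\text{ is fresh and not a single},\\
-x^j&\text{if }p\text{ is a live single, not fresh, with }j\text{ unmarked blobs},\\
-1&\text{if all blobs of }p\text{ are marked},\\
0&\text{otherwise.}
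\end{cases}$$
Let
$$\Phi_u=\#\text{relays in plans and purchases}+L\cdot\#\text{declared blobs}+\sum_p\varphi_u(p).$$
This counts links but not backbones. Initially, $\Phi_{u_0}$ is the total value of the plans.

A purchase is *profitable* if it decreases $\Phi_u$. A profitable purchase must mark a blob, so at most $N$ are ever made.

For a set $A$ of unmarked blobs of a live piece $p$, let $g(p,A)\ge0$ be the decrease of $\varphi_u(p)$ when $A$ is marked. Let $\hat g(p,A)$ be the minimum of $\sum_i g(p,A_i)$ over all partitions of $A$ into sets $A_i$. The *estimate* of a purchase is its decrease of $\Phi_u$, calculated with $\hat g$ in place of $g$. Using estimates spares the search from checking whether two relays see the same piece.

*Lemma 3.4:* Let $m$ sensors lie within distance 1 of $W(Q)$. In $O(m\log^3m)$ time we can either find a profitable purchase, or certify that no purchase of kind P1 or P2 whose unit has a relay in $Q$ has a positive estimate. □

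PROOF. Number the blobs within each piece. The *type* of a live piece records whether it is a single, its number of blobs, and its marked indices. There are $O(1)$ types. Apply F6, with $5k$ colors, to the live pieces that contain one of the $m$ sensors.

A *pattern* specifies a tree on at most $k$ nodes, a type for each color, and distinct (color, index) pairs to be marked, each assigned to a node. It also specifies either a node that has a link, or a node that must see a piece to be frozen. The color of that piece occurs in none of the pairs. There are $O(1)$ patterns, and a pattern determines an estimate.

For each coloring and each pattern with a positive estimate, call Lemma 2.2 inside $W(Q)$. A pair requires its node to see a blob with that index, in some live piece of that color and type.

Suppose a placement is found. The blobs selected for one color may belong to several pieces. These pieces have the same type, and their selected indices partition the index set of that color. Their total gain is therefore at least the corresponding value of $\hat g$. Different colors refer to different pieces, so the purchase is profitable.

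Conversely, a purchase involves at most $5k$ pieces. Some coloring distinguishes them, and the purchase then realizes a pattern with the same estimate. ■

**The rounds.** Step 4 performs one round for each $u=u_0,u_0+\Delta,\dots,1-\Delta$, where $\Delta$ is a small constant dividing $1-u_0$. A round treats each active cell $Q$ as follows.

1. While $Q$ has no backbone and Lemma 3.4 finds a purchase, make it. When the number of purchases made at $Q$ over all rounds reaches a constant $t$, build a backbone of $Q$.
2. If $Q$ has a backbone, apply Lemma 2.1 to the sensors within distance 1 of $W(Q)$. For each cluster represented there, keep one listed point for each nonempty set of its blobs that a listed point sees. Make profitable purchases of kind P3 from these $O(1)$ points, marking only blobs of this cluster, until none remains.

At most $N/t$ backbones are built. We choose $t$ so that their relays, plus a charge of $L$ per backbone, total at most $\epsilon N$.

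**The cleanup.** After the last round, add a link for every fresh piece. Delete the relays of every open piece whose blobs are all marked.

*Lemma 3.5:* Steps 3–5 produce a feasible set of at most $\Phi_1-L+\Lambda+O(\epsilon)\mathrm{OPT}$ relays, where $\Phi_1$ is evaluated after the last round. □

PROOF. Purchased relays, links, backbones and relays of frozen pieces are never deleted. By induction over the purchases, these relays and the sensors join every marked blob, and every blob of a frozen piece, to a root or a backbone. In the case of P2, the piece being frozen either receives a link or already has a marked blob.

After the cleanup, every blob is therefore joined to a root, a declared blob or a backbone. Let $h$ be the total number of these objects. Step 5 steinerizes at most $h-1$ edges, using at most $\Lambda+L(h-1)$ relays.

At $u=1$, a fresh piece has potential $1$, a fully marked piece has potential $-1$, and all other pieces have potential $0$. Thus $\Phi_1$ pays for the relays outside backbones that remain after the cleanup, and for $L$ per declared blob. Inequality (3.1) and the choice of $t$ bound the other terms. ■

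### E. The approximation ratio and the running time

Purchases decrease $\Phi_u$, while raising $u$ increases it. Define the *demand* of an open piece by
$$D(p)=u\,\frac{\partial\varphi_u(p)}{\partial u}.$$
Only live pieces have positive demand. We write $c$ and $c'$ for $c(x)$ and $c'(x)$.

*Lemma 3.6:* If $A$ is the set of unmarked blobs of a live piece $p$, then
$$D(p)\le\hat g(p,A)\le\varphi_u(p)+1\le2.\qquad\square$$

PROOF. The second inequality follows from the partition with one part, and the third is immediate. For the first, fix a partition of $A$ and sum its gains.

Suppose $p$ is not a single. If it is not fresh, its demand is 0. If it is fresh, its demand is $2u^2$. One part gains $u^2+1$, and two or more parts gain at least $2u^2$.

Suppose $p$ is a single that is not fresh, and $|A|=j$. Its demand is $ujx^{j-1}$. A part of size $i$ gains $x^{j-i}-x^j\ge uix^{j-1}$, and we sum over the parts.

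Finally, let $p$ be a fresh single. Its demand is $2u^2+uc'$. By (3.2), it suffices to gain $2(u^2-c)+x^2+x^3$.

- One part gains $u^2-c+1$. This suffices because $1-u^2=2x-x^2\ge x^2+x^3$.
- Two parts of sizes $i$ and $j$ gain $2(u^2-c)+x^i+x^j$. Since $i+j\le5$ and $x\le13/40$, we have $x^i+x^j\ge x^2+x^3$.
- Three or more parts gain at least $3(u^2-c)$, and $u^2-c>0.43>x^2+x^3$. ■

Assign each blob, once and for all, to a unit of $\mathcal K$ that sees it. At the end of a round, let $A(K,p)$ be the set of unmarked blobs of a live piece $p$ that are assigned to $K$. By Lemma 3.6, we can choose *shares* with
$$0\le d(K,p)\le\hat g(p,A(K,p)),\qquad\sum_Kd(K,p)=D(p).$$

Call a fresh piece *split* if its blobs are assigned to at least two units. Each of these units has $\hat g(p,A(K,p))\ge u^2-c$, and $D(p)\ge2u^2$. We can therefore give two of them shares of at least $u^2-c$. Then
$$d(K,p)\le D(p)-(u^2-c)\quad\text{for every }K,\text{ if }p\text{ is split}.\tag{3.3}$$

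Put $d(K)=\sum_pd(K,p)$. A unit sees at most $5k$ blobs, so $d(K)\le10k$. Define
$$b_u(K)=\begin{cases}|K|+1&\text{if }K\text{ has a dense relay},\\2+x^2+x^3&\text{if it has none and }|K|=1,\\|K|+1+x^2+x^3+u^2&\text{if it has none and }|K|\ge2.\end{cases}$$

*Lemma 3.7:* Let $K$ be a good unit. If no piece with a blob assigned to $K$ changes during a round, then $d(K)\le b_u(K)$ at the end of that round. □

PROOF. Assume $d(K)>0$, and let $Q$ be an active cell containing a relay of $K$. Consider the turn of $Q$ in this round. In the purchases below, $K$ marks the sets $A(K,p)$, except in a piece being frozen.

Suppose $Q$ has a backbone by the end of its turn. Since $K$ is good, each of its relays sees at most one cluster. For each cluster, replace the relays that see it by the kept points from Lemma 2.1. The resulting purchase is not profitable. Summing over the clusters gives $d(K)\le|K|$.

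Otherwise, Lemma 3.4 certified that no purchase of $K$ of kind P1 or P2 has a positive estimate. If $K$ has a dense relay, P1 gives $d(K)\le|K|+1$.

If it has none, choose $p$ with $d(K,p)>0$. The purchase P2 that freezes $p$ gives
$$d(K)-d(K,p)+\varphi_u(p)\le\begin{cases}|K|+1&\text{if }p\text{ is fresh},\\|K|&\text{otherwise.}\end{cases}\tag{3.4}$$

If $p$ is not fresh, Lemma 3.6 gives $d(K,p)\le\varphi_u(p)+1$, so $d(K)\le|K|+1$.

If $p$ is fresh, then $\varphi_u(p)\ge u^2-c$ and $D(p)\le2u^2+uc'$. When $p$ is split, (3.2)–(3.4) give
$$d(K)\le|K|+1+uc'+2c\le|K|+1+x^2+x^3.$$
When $p$ is not split, we use $d(K,p)\le D(p)$ in place of (3.3), which adds at most $u^2$. This suffices if $|K|\ge2$. If $|K|=1$, the one relay of $K$ sees all blobs of $p$. By Lemma 3.3 it sees no other open piece, so $d(K)=D(p)\le2$. ■

PROOF OF THEOREM 3.1:

Raising $u$ by $\Delta$ after a round increases $\Phi_u$ by at most
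$$\frac{\Delta}{u}\sum_Kd(K)+O(\Delta^2N).$$
We sum this over the rounds, first treating the units to which Lemma 3.7 does not apply. By Lemma 3.2, the bad units contribute $O(\epsilon)\mathrm{OPT}$. There are at most $N$ purchases, and each changes $O(1)$ pieces with $O(1)$ blobs each. So the hypothesis of Lemma 3.7 fails for only $O(N)$ pairs of a good unit and a round. These pairs contribute $O(\Delta N)$.

For sufficiently small constant $\Delta$, Lemmas 3.3 and 3.7 therefore give
$$\Phi_1\le L+O(\epsilon)\mathrm{OPT}+\sum_{K\in\mathcal K}\Big(a(K)+\int_{u_0}^1b_u(K)\,\frac{du}{u}\Big).\tag{3.5}$$

Let $\tau=\ln(40/27)=0.393042\ldots$. We have
$$\int_{u_0}^1\frac{du}u=\tau,\qquad\int_{u_0}^1u\,du<0.2722,\qquad\int_{u_0}^1\frac{x^2+x^3}{u}\,du\le\frac1{u_0}\int_0^{13/40}(x^2+x^3)\,dx<0.0211.$$
We bound the term of $K$ in (3.5) in each of the three cases.

- If $K$ has a dense relay, the term is
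$$(1+u_0^2-c_0+\tau)|K|+(\tau+2c_0-u_0^2)<1.8331|K|,$$
because the last bracket is negative.
- If $K$ has no dense relay and $|K|=1$, the term is at most $1+c_0+2\tau+0.0211<1.823$.
- If $K$ has no dense relay and $|K|\ge2$, the term is at most $(1+c_0+\tau)|K|+\tau+0.0211+0.2722<1.76|K|$.

By Lemmas 3.1 and 3.5, the number of relays is at most
$$1.8331\,\sigma+1.214(\mathrm{OPT}-\sigma)+O(\epsilon)\mathrm{OPT}\le(1.8331+O(\epsilon))\,\mathrm{OPT}.$$
Since $1.8331<11/6$, a sufficiently small absolute constant $\epsilon$ gives the stated ratio.

It remains to bound the running time. There are $O(n)$ active cells, and each sensor is within $R+1$ of $O(1)$ windows. The lists of sensors near the windows thus have total size $O(n)$, and sorting produces them. Each active cell causes $O(1)$ calls to Lemmas 2.1, 2.2 and 3.4 on its own list, because $M$, $t$ and the number of rounds are constants. These calls take $O(n\log^3n)$ time in total. The global call to Lemma 2.1 takes $O(n\log^2n)$ time. The triangulations, separators, exhaustive searches within clusters, and step 5 take $O(n\log n)$ time. ■

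## 4. Single-Tiered Relay Node Placement with a Bounded Range Ratio

When $R/r$ is bounded, the purchases are unnecessary.

*Theorem 4.1:* Fix $\lambda\ge1$. For planar instances with $r\le R\le\lambda r$, there is a deterministic 1.22-approximation algorithm that takes $O(n\log^3n)$ time in the model of Section 2A. The hidden constant depends on $\lambda$. □

PROOF. Sensors of different blobs are more than 1 apart, so a disk of radius $R+1$ meets $O(\lambda^2)$ blobs. Property (∗) therefore holds with $Z_0=\emptyset$, and we run Algorithm 1 with this choice.

No point is dense, so no plan has an open piece. The plans constructed in the proof of Lemma 3.3 then have total value at most $\sigma+L+O(\epsilon)\mathrm{OPT}$, and step 4 changes nothing. Lemmas 3.1 and 3.5 bound the number of relays by
$$\sigma+1.214(\mathrm{OPT}-\sigma)+O(\epsilon)\mathrm{OPT},$$
which is at most $1.22\,\mathrm{OPT}$ for small $\epsilon$. ■

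## 5. Conclusions

Single-tiered relay node placement in the plane can be approximated within $11/6$ in $O(n\log^3n)$ time on a real RAM, and within 1.22 when $R/r$ is bounded by a constant. For arbitrary ranges, a gap remains between $11/6$ and the hardness bound $1+1/687$ of [9]. It would also be useful to obtain a ratio below 2 in near-linear time with constants small enough for implementation.
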